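# Real-time Inference of Sparsely-changing Markov Random Fields at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Markov random field (MRF) on $d$ nodes that is sampled once at each of $T$ times, and whose parameters undergo $K$ individual changes in total. Existing guarantees require many samples per time, smooth evolution, or long stretches without change. We show that none of these is needed. We give an estimator that uses only past samples and has expected total squared error $O(K\log(dT))$, whatever the sizes and times of the changes. It applies to Gaussian MRFs with bounded spectrum, to pairwise MRFs of bounded width and any degree, and to binary MRFs of bounded width and degree and any fixed order. No high-temperature or incoherence condition is imposed. With $p$ parameters, each sample is processed in $O(p\log^{3/2}(dT))$ operations. We also determine the minimax risk, which is of order $\min\{K\log(d^2T/K),\,KT,\,dT\}$. It is attained in real time, so neither future samples nor unlimited computation can improve it by more than a constant factor.

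## 1 Introduction

Networks of neurons, genes and financial assets rewire while they are being measured. A standard model for such data is a *time-varying Markov random field*. The observation $X_t$ is drawn from a graphical model with canonical parameter $\theta_t^*$, whose nonzero entries form the Markov graph at time $t$. Typically, few interactions differ between consecutive times. Fattahi and Gómez [8] call such models *sparsely-changing*, and give an $\ell_0$-regularized estimator that splits into one small problem per parameter.

The natural measure of complexity of such a model is
$$K=\sum_{t=1}^T\|\theta^*_t-\theta^*_{t-1}\|_0,\qquad \theta_0^*=0. \tag{1}$$
It counts each initial nonzero parameter once and each later change once. Locating a change takes about $\log(dT)$ bits, so one may hope for a total error of order $K\log(dT)$. The available guarantees for long horizons do not have this form. Their assumptions supply batches of samples with nearly the same distribution, and their error bounds are those of learning the model afresh from each batch.

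We prove that the rate $K\log(dT)$ is attainable from one sample per time, in a single pass and in near-linear time. The guarantee is also local: the error at a node depends only on the changes at that node, even if the rest of the network is rewired at every step.

**Notations.** The $j$th entry of $\theta_t$ is $\theta_{t;j}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\Pi_\gamma$ for projection onto the Euclidean ball of radius $\gamma$. Constants in $\lesssim$ and $\asymp$ depend only on the constants defining the model class, and never on $d$, $T$ or $K$. Throughout, $d\ge2$. Running times count arithmetic operations, comparisons and evaluations of elementary functions.

Proofs are collected in the appendix.

### 1.1 Warm-up: One Change at Every Step

The estimator of [8] first converts empirical moments into a proxy for $\theta_t^*$ through an *approximate backward mapping*. It then finds the sparsest trajectory near the proxy. Its guarantee requires the proxy to be accurate in every entry at every time. For Gaussian models, this is secured by order $\log d$ samples per time, or by kernel averaging when the parameters have bounded second derivatives in $t/T$.

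**Example 1.** *Consider an Ising or Gaussian model of bounded degree, with order $d$ edges of constant strength. At each of $T\ge d$ steps, one edge is deleted, another is inserted, and one sample is drawn. The changes are very sparse. Yet consecutive samples never have the same law, and the increments do not shrink as $T$ grows. Guarantees based on replication, smoothness or spacing between change points therefore do not apply.*

## 2 Proposed Approach

We keep the decomposition over parameters but drop the requirement of an accurate proxy. It is enough that one observation points, on average, from the current estimate toward the truth.

Let $Y_1,\dots,Y_T$ be observations and let $\theta_t^*\in[-B,B]^p$ be targets. Write $\mathbb E_t$ for expectation given $Y_1,\dots,Y_{t-1}$. The target $\theta_t^*$ and the number $b_t\ge 0$ below may depend on these past observations.

**Definition 1.** A function $\psi(\theta,y)$ with values in $[-G,G]^p$ is a *score* with curvature $\mu>0$ and defects $b_t$ if, for all $t$ and all $\theta\in[-B,B]^p$,
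$$\langle \mathbb E_t\,\psi(\theta,Y_t),\ \theta-\theta_t^*\rangle\ \ge\ \mu\|\theta-\theta_t^*\|^2-b_t. \tag{2}$$

A score need not be the gradient of a convex loss. After enlarging $G$, we may assume $G\ge2\mu B$. Fix $\varepsilon\in(0,1]$ and set
$$\eta=\frac{\mu B}{2G}\le\frac14,\qquad R=\log(7T^3/\varepsilon).$$

The estimator runs one copy of a scalar tracker (Algorithm 1 in §6) for each coordinate. At time $t$:

1. Tracker $j$ outputs a number $x_{t;j}\in[-1,1]$, and we report $\widehat\theta_t=Bx_t$.
2. We observe $Y_t$ and give tracker $j$ the feedback $\psi_j(\widehat\theta_t,Y_t)/G$.

In effect, each tracker follows one coordinate of the proxy $\widehat\theta_t-\psi(\widehat\theta_t,Y_t)/\mu$. This proxy is noisy, and each coordinate is biased by the errors in the others. Condition (2) controls these biases once the coordinates are summed.

**Theorem 1 (Estimation error).** *With $K$ as in (1),*
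$$\mathbb E\sum_{t=1}^T\|\widehat\theta_t-\theta_t^*\|^2\le \mathbb E\Big[\frac{4G^2}{\mu^2}(RK+p\varepsilon)+\frac2\mu\sum_{t=1}^T b_t\Big]. \tag{3}$$
*For every $h>0$ such that $B/h$ is an integer, the bound also holds with $K$ replaced by*
$$K_h=\sum_{t,j}\min\{1,\ |\theta^*_{t;j}-\theta^*_{t-1;j}|/h\}$$
*and with $\frac{h^2}{4}\sum_t\|\theta_t^*\|_0$ added inside the brackets.*

The estimator knows neither $K$ nor $h$. With $\varepsilon=1/p$, the dimension enters only through the logarithm $R$.

**Theorem 2 (Computational complexity).** *Apart from one evaluation of $\psi$, each step takes $O(pR^{3/2}/\eta)$ operations. The trackers use $O(pR^{3/2}/\eta)$ memory in total.*

In §4 we construct scores for which $B$, $G$ and $\mu$ do not depend on the dimension.

**Example 1 (continued).** *Here $K=O(T)$. For models in the classes of §4, thresholding $\widehat\theta_t$ misclassifies $O(\log(dT))$ of the $\binom d2$ pairs per time, on average (Corollary 1). Even if $o(d/\log(dT))$ edges are rewired at every step, the average number of mistakes is a vanishing fraction of the number of edges.*

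## 3 Related Works

**Inference of time-varying MRFs.** The closest works are [8] and its sequel [9]. The former solves its $\ell_0$ problem offline in $O(pT^2)$ time. Its Gaussian guarantees assume a weakly sparse covariance matrix, together with replication or smoothness. The latter computes the solution path in $O(pT^3)$ time and treats discrete models through a variational backward mapping.

Kernel methods [17, 24] assume smooth evolution. Fused estimators [11, 18, 19] allow jumps, but the consistency results in [18, 19] require well-separated change points. Differential network methods [23] exploit the sparsity of one difference between two well-sampled models. When a piecewise constant signal is observed directly in Gaussian noise, Fan and Guan [7] show that $\ell_0$ regularization is rate-optimal and that total variation regularization need not be. To our knowledge, the minimax risk in terms of (1) has not appeared in the literature on MRFs.

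**Online learning.** Our reduction builds on ideas from this area. The quadratic surrogate in §6 comes from MetaGrad [6]. Coordinatewise reductions appear in [4], with small regret against zero, and in [1], for strongly convex losses with moving comparators. Streaming algorithms with fast rates for a fixed sparse vector appear in [21]. Injecting fresh weight at each step goes back to [13].

The scalar problem asks for small regret on every time interval. Hazan and Seshadhri [12] obtain regret $O(\log T)$ with $O(T)$ work per step, or $O(\log^2T)$ with $O(\log T)$ work. György, Linder and Lugosi [10] obtain the optimal order with $O(T^c)$ work for any $c>0$. We need optimal regret and polylogarithmic work together, and Algorithm 1 provides both.

**Estimating equations for static MRFs.** Our scores modify score matching [14], the pairwise conditional likelihood used in [22], and pseudo-likelihood [2]. Their analysis uses exchangeable pairs in the manner of [3], and an anti-concentration argument for polynomials from [16]. The modifications make the scores bounded and give (2) on the whole box, including at dense vectors $\theta$.

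## 4 On Time-varying MRFs and Their Scores

Let $X_1,\dots,X_T$ be independent, with all laws in one of the following classes. We take $\kappa\ge2$, $\gamma\ge1$, $r\ge2$ and $s\ge1$.

**Gaussian MRFs, $\mathcal G(\kappa)$.** Here $X_t\sim\mathcal N(0,\Theta_t^{-1})$ with $\kappa^{-1}I\preceq\Theta_t\preceq\kappa I$. The vector $\theta_t^*$ is the upper triangle of $\Theta_t-I$.

**Pairwise MRFs, $\mathcal P(m,\gamma,\sigma)$.** Each $X_{t;i}$ lies in the unit ball of $\mathbb R^m$, and the law of $X_t$ is proportional to
$$\exp\Big(\sum_{i<j}x_i^\top\Theta_{t;ij}x_j\Big)\prod_i\nu_{t;i}(dx_i).$$
With $\Theta_{t;ji}=\Theta_{t;ij}^\top$, we assume for each $i$ that
$$\sum_{j\ne i}\|\Theta_{t;ij}\|\le\gamma,\qquad \operatorname{Cov}(X_{t;i}\mid X_{t;-i})\succeq\sigma^2I.$$
The vector $\theta_t^*$ lists the entries of the matrices $\Theta_{t;ij}$ for $i<j$. The measures $\nu_{t;i}$ are unknown and are not estimated. Each pair $(t,i)$ with $t\ge2$ and $\nu_{t;i}\ne\nu_{t-1;i}$ adds one to $K$.

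This class contains Ising models with bounded external fields. Placing symbols at the vertices of a simplex, it contains all bounded-width pairwise models on a finite alphabet whose conditional probabilities are bounded below.

**Higher-order MRFs, $\mathcal H(r,s,\gamma)$.** Here $X_t\in\{-1,1\}^d$ has law proportional to
$$\exp\Big(\sum_{1\le|A|\le r}\theta^*_{t;A}\prod_{j\in A}x_j\Big).$$
Each node $i$ lies in at most $s$ sets with nonzero coefficient, and $\sum_{A\ni i}|\theta^*_{t;A}|\le\gamma$.

Fix a node $i$. Let $\theta_t^{*(i)}\in\mathbb R^{p_i}$ collect the parameters involving $i$, and let $K_i$ count the changes involving $i$. In the following scores, $\theta$ is a candidate for $\theta_t^{*(i)}$.

*Gaussian score.* Take $B=\kappa$ and $a^2=1/(4\kappa^5)$. Put $w=\theta+e_i$, $w'=\Pi_\kappa w$ and $U=\langle w',X\rangle$. With $\delta_{ij}$ the Kronecker symbol, let
$$\psi_j=\frac{\sin(aU)\sin(aX_j)\cosh(a^2\delta_{ij})-\cos(aU)\cos(aX_j)\sinh(a^2\delta_{ij})}{a^2}+5\kappa^3(w-w')_j. \tag{4}$$
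The fraction is a bounded substitute for the score matching gradient $UX_j-\delta_{ij}$. It has mean exactly zero at the true parameter.

*Pairwise score.* Take $B=\gamma$. This score uses two consecutive samples $X,X'$, which eliminates $\nu_{t;i}$. Put $Z_j=(X_i-X_i')(X_j-X_j')^\top$ for $j\neq i$, and let $L(z)=1/(1+e^{-z})$. Set
$$\psi=\big(L(\langle\theta,Z\rangle)-1\big)Z+\theta-\Pi_\gamma\theta. \tag{5}$$

*Higher-order score.* Take $B=\gamma$. Index $\theta$ by the sets $S=A\setminus\{i\}$, and put $Z_S=\prod_{j\in S}X_j$. For $0\le k<r$, let $\mathcal T_k$ consist of all sets of size $k$ except the $s$ with the largest $|\theta_S|$, with ties broken by a fixed rule. Put $q_k=\sum_{S\in\mathcal T_k}|\theta_S|$. For $|S|=k$, set
$$\psi_S=(\tanh\langle\theta,Z\rangle-X_i)Z_S+\beta^{\,r-k}\min\{q_k,1\}\operatorname{sign}(\theta_S)\mathbf 1\{S\in\mathcal T_k\}, \tag{6}$$
where the constant $\beta\in(0,1)$ is specified in Appendix A.4.

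**Proposition 1.** *The functions (4)–(6) are scores whose constants $G$ and $\mu$ depend only on the class. Each can be evaluated in $O(p_i)$ operations.*

- *For $\mathcal G$ and $\mathcal H$, the observation is $X_t$, the target is $\theta_t^{*(i)}$, and $b_t=0$.*
- *For $\mathcal P$, the $n$th observation is $(X_{2n-1},X_{2n})$ and its target is $\theta_{2n-1}^{*(i)}$. The defect is $(1+2\gamma)^2$ if a change involving $i$ occurs at time $2n$, and zero otherwise.*

## 5 Statistical Guarantees

### 5.1 Sparsely-changing MRFs

Run the estimator of §2 at each node, with $\varepsilon=1/\sum_ip_i$. For $\mathcal P$, report the $n$th estimate at both times $2n-1$ and $2n$. Form $\widehat\theta_t$ by averaging, for each parameter, the estimates $\widehat\theta_t^{(i)}$ of the nodes it involves.

**Theorem 3 (Main result).** *In each of the classes $\mathcal G$, $\mathcal P$ and $\mathcal H$, the estimate $\widehat\theta_t$ depends only on $X_1,\dots,X_{t-1}$, and the following hold.*

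- *(Local error) For every node $i$,*
$$\mathbb E\sum_{t=1}^T\|\widehat\theta^{(i)}_t-\theta_t^{*(i)}\|^2\lesssim K_i\log(dT)+\frac1d.$$
- *(Total error) We have*
$$\mathbb E\sum_{t=1}^T\|\widehat\theta_t-\theta_t^*\|^2\lesssim K\log(dT)+1.$$
- *(Cost) The time per sample and the total memory are $O(p\log^{3/2}(dT))$, where $p$ is the length of $\theta_t^*$.*

For $\mathcal G$ and $\mathcal H$, the same proof allows an adversary to choose $\theta_t^*$ after seeing the earlier samples. The counts $K$ and $K_i$ are then replaced by their expectations.

**Theorem 4 (Minimax risk).** *Fix one of the three classes, taking $m=1$ and $\sigma^2\le1/2$ in the case of $\mathcal P$. There is an absolute constant $d_0$ such that, for all $d\ge d_0$, $T\ge1$ and $2\le K\le dT$,*
$$\inf_{\widehat\theta}\ \sup\ \mathbb E\sum_{t=1}^T\|\widehat\theta_t-\theta_t^*\|^2\ \asymp\ \min\Big\{K\log\frac{d^2T}{K},\ KT,\ dT\Big\}.$$
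*The supremum is over sequences with at most $K$ changes, and the infimum is over all functions of $X_1,\dots,X_T$. The rate is attained by the zero estimator or by periodically restarting the estimator of Theorem 3.*

In particular, Theorem 3 is optimal without knowledge of $K$ whenever $T\ge\log(dT)$ and $K\le(dT)^{1-c}$ for a fixed $c>0$. In the next three corollaries, $K\ge1$.

**Corollary 1 (Graph recovery).** *Suppose every nonzero interaction parameter has magnitude at least $\alpha$. Thresholding $\widehat\theta_t$ at $\alpha/2$ makes $O(K\log(dT)/\alpha^2)$ support errors in expectation, summed over all interactions and all times.*

The hard instances for Theorem 4 have $\alpha=1/8$. For that value, the bound is optimal in the range just described. In particular, no method recovers the graph at every time from one sample per time.

**Corollary 2 (Sparsely-changing output).** *Let $\widetilde\theta$ minimize*
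$$\sum_t\|\theta_t-\widehat\theta_t\|^2+\log(dT)\sum_t\|\theta_t-\theta_{t-1}\|_0,\qquad\theta_0=0.$$
*Then $\widetilde\theta$ has expected total error $O(K\log(dT))$ and $O(K)$ changes in expectation.*

This optional offline step splits over coordinates and is solved exactly by the $O(T^2)$ dynamic program of [15].

**Corollary 3 (Spatially-varying MRFs).** *Suppose the samples are indexed by the $T$ vertices of a connected graph. Let $K$ count the nonzero parameters at a root and the changes across all edges of this graph. Processing the samples in depth-first order gives expected total error $O(K\log(dT))$.*

The use of depth-first order follows [20].

### 5.2 Sparsely-and-gradually-changing MRFs

The same estimator adapts to parameters that move a little at every step.

**Corollary 4.** *In $\mathcal G$ or $\mathcal H$, suppose that $\|\theta^*_t\|_0\le k$ for all $t$ and $\sum_t\|\theta_t^*-\theta_{t-1}^*\|_1=O(k)$, where $k\ge1$. If $T\ge\log(dT)$, then*
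$$\frac1T\,\mathbb E\sum_{t=1}^T\|\widehat\theta_t-\theta_t^*\|^2=O\Big(k\Big(\frac{\log(dT)}T\Big)^{2/3}\Big).$$

This gives the $T^{-2/3}$ squared error of [8, Theorem 4] on average over time. It needs no second derivatives, weak sparsity of the covariance, or choice of bandwidth.

## 6 Solution Method

It remains to describe the scalar tracker. At time $t$ it outputs $x_t\in[-1,1]$ and then receives an arbitrary $g_t\in[-1,1]$. Put $y_t=x_t-g_t/(2\eta)$. The *gain* of a value $u$ over the tracker is
$$\Gamma_t(u)=\eta g_t(x_t-u)-\eta^2(x_t-u)^2=\eta^2\big[(x_t-y_t)^2-(u-y_t)^2\big]. \tag{7}$$
For an interval of times $I$, write $\Gamma_I=\sum_{t\in I}\Gamma_t$.

The tracker maintains weighted particles. A particle of level $\ell$ lies on the grid $2^{-\ell}\mathbb Z\cap[-1,1]$ and is refined after about $4^\ell$ steps. A refinement costs only a constant factor in weight, so the logarithmic price of a change is paid once rather than at every level. To keep the number of particles small, we delete those far from a recent average of the $y_t$.

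**Algorithm 1: Scalar tracker.** Set $W=1+\sqrt{2R}/\eta$. Start with one permanent particle at $0$, of weight $1$, which belongs to no level. Particles of equal level and position are always merged by adding their weights. For $t=1,\dots,T$:

1. Add level-$0$ particles at $-1$, $0$ and $1$, each of weight $\varepsilon/(3T)$.
2. Output the weighted mean $x_t$ of all positions, and receive $g_t$.
3. Multiply the weight of each particle by $e^{\Gamma_t(v)}$, where $v$ is its position.
4. For each $\ell\ge0$ such that $4^{\ell+1}$ divides $t$, in decreasing order of $\ell$:
   - Let $c$ be the average of $y_{t-4^\ell+1},\dots,y_t$, clipped to $[-1,1]$.
   - Replace each level-$\ell$ particle, at position $v$, by five particles of level $\ell+1$ at $v+k2^{-\ell-1}$, $k=-2,\dots,2$. Each receives one fifth of the weight.
   - Before merging, delete the new particles that lie outside $[-1,1]$ or farther than $2^{-\ell}W$ from $c$.

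**Theorem 5.** *Let $0<\eta\le1/4$ and $0<\varepsilon\le1$. For every feedback sequence:*

1. *$\Gamma_{\{1,\dots,n\}}(0)\le\varepsilon$ for every $n\le T$.*
2. *$\Gamma_I(u)\le R$ for every interval $I\subseteq\{1,\dots,T\}$ and every $u\in[-1,1]$.*
3. *Each step takes $O(R^{3/2}/\eta)$ operations and memory.*

The first statement makes inactive parameters almost free, and the second charges $R$ for each change. Deletion is safe because a value far from the recent average fits the recent data badly. Its loss on that stretch pays for finding it again from level $0$.

## 7 Conclusion

Each change in a sparsely-changing MRF costs $O(\log(dT))$ in squared error, whatever its size and whenever it occurs. This cost is achievable in real time from one sample per step, and Theorem 4 gives the matching minimax risk.

Our bounds hold in expectation and are summed over time. They complement the entrywise bounds of [8], which need stronger assumptions. The estimator requires the horizon and the constants of the class. The constants in our bounds are not optimized, and for $\mathcal P$ and $\mathcal H$ they grow exponentially with $\gamma$.

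## Appendix A: Proofs

### A.1 Proof of Theorem 1

We use Theorem 5, which is proved independently in A.2. Fix a coordinate and a sequence $u_t\in[-1,1]$ with $u_0=0$. Split time into the initial run of zeros, which may be empty, and one constant run for each change. Theorem 5 gives, for every realization of the data,
$$\sum_t\Gamma_t(u_t)\le\varepsilon+R\,|\{t:u_t\ne u_{t-1}\}|. \tag{8}$$

Let $\Delta_t=\widehat\theta_t-\theta_t^*$. Apply (8) with $u_t=\theta^*_{t;j}/B$ and sum over $j$. Since $\eta=\mu B/(2G)$, we obtain
$$\frac{\mu}{2G^2}\sum_t\Big[\langle\psi(\widehat\theta_t,Y_t),\Delta_t\rangle-\frac\mu2\|\Delta_t\|^2\Big]\le RK+p\varepsilon. \tag{9}$$
Both $\widehat\theta_t$ and $\theta_t^*$ are determined by the past. By (2), the $t$th bracket has conditional expectation at least $\frac\mu2\|\Delta_t\|^2-b_t$. Taking expectations proves (3).

For the second claim, let $\omega$ be uniform on $[0,1)$ and independent of the data. Use the rounded sequence $Bu_t=h\lfloor\theta^*_{t;j}/h+\omega\rfloor$, which lies in $[-B,B]$ and starts at zero. Over $\omega$, the value $Bu_t$ has mean $\theta^*_{t;j}$ and variance at most $\frac{h^2}4\mathbf 1\{\theta^*_{t;j}\ne0\}$. It differs from $Bu_{t-1}$ with probability $\min\{1,|\theta^*_{t;j}-\theta^*_{t-1;j}|/h\}$.

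The function $\Gamma_t$ is quadratic with leading coefficient $-\eta^2$. Averaging (8) over $\omega$ therefore gives (9) with right side
$$RK_h+p\varepsilon+\frac{\mu^2}{4G^2}\cdot\frac{h^2}4\sum_t\|\theta_t^*\|_0.$$
Take expectations as before. ∎

### A.2 Proofs of Theorems 5 and 2

*Statement 1.* For $v\in[-1,1]$, the number $z=\eta g_t(x_t-v)$ satisfies $|z|\le1/2$. Hence $e^{\Gamma_t(v)}\le e^{z-z^2}\le1+z$. The weighted mean of $z$ over the particles is zero, so step 3 does not increase the total weight. Neither does step 4. The total weight is therefore always at most $1+\varepsilon$. After time $n$ the permanent particle has weight $\exp\Gamma_{\{1,\dots,n\}}(0)$, which proves the statement.

*Statement 2.* We use induction on $|I|$, the empty interval being trivial. Let $I=\{a,\dots,b\}$ and $u\in[-1,1]$. Set $\tau_0=a-1$, and let $\tau_{\ell+1}$ be the least multiple of $4^{\ell+1}$ greater than $\tau_\ell$. Since $4^\ell$ divides $\tau_\ell$,
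$$4^\ell\le\tau_{\ell+1}-\tau_\ell\le4^{\ell+1}.$$
Let $\lambda$ be the largest index with $\tau_\lambda<b$. Then $\lambda\le\log_4T$, and the intervals $I_\ell=(\tau_\ell,\min\{\tau_{\ell+1},b\}]$, $0\le\ell\le\lambda$, partition $I$.

For $\ell<\lambda$, let $A_\ell=(\tau_{\ell+1}-4^\ell,\tau_{\ell+1}]$. This is a proper subinterval of $I$. Let $c_\ell$ be the center used when level $\ell$ is refined at time $\tau_{\ell+1}$. By (7), $c_\ell$ maximizes the concave quadratic $\Gamma_{A_\ell}$ on $[-1,1]$, so
$$\Gamma_{A_\ell}(u)\le\Gamma_{A_\ell}(c_\ell)-\eta^24^\ell(u-c_\ell)^2. \tag{10}$$

**Case 1: $\eta^24^\ell(u-c_\ell)^2>2R$ for some $\ell<\lambda$.** By induction, $\Gamma_{A_\ell}(c_\ell)\le R$. Thus (10) gives $\Gamma_{A_\ell}(u)\le-R$. The parts of $I$ before and after $A_\ell$ each contribute at most $R$, again by induction. Hence $\Gamma_I(u)\le R$.

**Case 2: $|u-c_\ell|\le2^{-\ell}\sqrt{2R}/\eta$ for all $\ell<\lambda$.** Choose nested closed dyadic cells $[-1,1]\supset C_0\supset C_1\supset\cdots$ containing $u$, where $C_\ell$ has length $2^{-\ell}$. A random endpoint of $C_\ell$ with mean $u$ has variance at most $4^{-\ell-1}$. Since $|I_\ell|\le4^{\ell+1}$, some endpoint $v_\ell$ satisfies
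$$\Gamma_{I_\ell}(v_\ell)\ge\Gamma_{I_\ell}(u)-\eta^2.$$

Both $v_\ell$ and $v_{\ell+1}$ lie in $C_\ell$, so $v_{\ell+1}$ is one of the five children of $v_\ell$. Also,
$$|v_{\ell+1}-c_\ell|\le2^{-\ell-1}+|u-c_\ell|\le2^{-\ell}W,$$
so this child is not deleted.

Follow the weight injected at $v_0$ at time $a$ along $v_0,v_1,\dots,v_\lambda$. Levels are refined in decreasing order, so this weight sits at level $\ell$ throughout $I_\ell$. After step 3 at time $b$, it is at least
$$\frac{\varepsilon}{3T}\,5^{-\lambda}\exp\big(\Gamma_I(u)-(\lambda+1)\eta^2\big).$$
It is also at most $2$. Therefore
$$\Gamma_I(u)\le\log\frac{6T}\varepsilon+\Big(\log5+\frac1{16}\Big)\log_4T+\frac1{16}\le R.$$

*Statement 3.* Level $0$ holds at most three particles. Each refinement of level $\ell$ supplies at most $4W+1$ distinct positions to level $\ell+1$. That level is emptied after receiving at most four such batches. There are $O(\log(2T))$ levels, and hence $O(W\log(2T))=O(R^{3/2}/\eta)$ particles.

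Keeping each level sorted makes refining and merging linear in its size. The averages in step 4 are over aligned blocks and need one running sum per level. This proves Theorem 5. Running $p$ trackers proves Theorem 2. ∎

### A.3 An anti-concentration lemma

**Lemma 1.** *Let $X$ have a law in $\mathcal P(m,\gamma,\sigma)$. Let $f(X)=c+\sum_j\langle a_j,X_j\rangle$ and $\varrho^2=\sum_j\|a_j\|^2$. Then*
$$\mathbb E\min\{f^2,\varrho^2\}\ge\frac{\sigma^4}{512(1+\gamma)}\,\varrho^2.$$

*Proof.* By scaling, assume $\varrho=1$. Note that $\sigma\le1$. If $\mathbb P(|f|>1/2)\ge1/2$, the left side is at least $1/8$ and we are done. So assume $\mathbb P(|f|\le1/2)\ge1/2$.

Let $\xi_j(X)=\mathbb E[X_j\mid X_{-j}]$ and $V=\sum_j\langle a_j,X_j-\xi_j(X)\rangle$. Let $X^j$ be $X$ with coordinate $j$ resampled from its conditional law. The formula for a covariance in terms of two independent copies gives, for bounded $F$,
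$$\mathbb E[VF(X)]=\frac12\sum_j\mathbb E\big[(f(X)-f(X^j))(F(X)-F(X^j))\big]. \tag{11}$$
We also have $|f(X)-f(X^j)|\le2\|a_j\|\le2$.

The vector $\xi_k$ is the mean of $\nu_k$ tilted by $\sum_l\Theta_{kl}X_l$. Its Jacobian in the tilt is a covariance matrix of operator norm at most one. Hence $\|\xi_k(X)-\xi_k(X^j)\|\le2\|\Theta_{kj}\|$ for $k\ne j$. Taking $F=V$ in (11),
$$\mathbb EV^2\le2\sum_j\|a_j\|^2+2\sum_{j\ne k}\|a_j\|\,\|\Theta_{kj}\|\,\|a_k\|\le2(1+\gamma).$$

Next take $F=\phi(f)$, where $\phi$ clips to $[-1,1]$. Every product in (11) is then nonnegative. When $|f(X)|\le1/2$, we have $|F(X)-F(X^j)|\ge|f(X)-f(X^j)|/4$. Moreover, $\mathbb E[(f(X)-f(X^j))^2\mid X]\ge\sigma^2\|a_j\|^2$. Thus $\mathbb E[V\phi(f)]\ge\sigma^2/16$. By Cauchy–Schwarz,
$$\mathbb E\,\phi(f)^2\ge\frac{(\sigma^2/16)^2}{2(1+\gamma)}.\qquad∎$$

### A.4 Proof of Proposition 1

We drop the indices of time and node, and write $\Delta=\theta-\theta^*$. In each of (4)–(6), let $\psi^0$ denote the first term. The cost of evaluation is immediate from the formulas.

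**Gaussian MRFs.** On the box, $|\psi_j|\le a^{-2}e^{a^2}+5\kappa^3(\kappa+1)\le18\kappa^5$.

Let $\Sigma=\Theta^{-1}$ and $w^*=\Theta e_i$. Put $\Delta'=w'-w^*$ and $\zeta=w-w'$, so that $\Delta=\Delta'+\zeta$. Since $\|w^*\|\le\kappa$, we have $\|\Delta'\|\le2\kappa$ and $\langle\zeta,\Delta'\rangle\ge0$.

Set $\rho_j=\exp(-a^2(\operatorname{Var}U+\Sigma_{jj})/2)$. The Gaussian characteristic function gives
$$\mathbb E\sin(aU)\sin(aX_j)=\rho_j\sinh\big(a^2(\Sigma w')_j\big),\qquad \mathbb E\cos(aU)\cos(aX_j)=\rho_j\cosh\big(a^2(\Sigma w')_j\big).$$
Since $(\Sigma w')_j-\delta_{ij}=(\Sigma\Delta')_j$, it follows that
$$\mathbb E\psi_j^0=a^{-2}\rho_j\sinh\big(a^2(\Sigma\Delta')_j\big).$$

We have $1-a^2\kappa^3\le\rho_j\le1$ and $a^2|(\Sigma\Delta')_j|\le1/(2\kappa^3)$. Also, $1\le\sinh(z)/z\le1+z^2$ for $|z|\le1$. Hence $\mathbb E\psi_j^0=(1+\epsilon_j)(\Sigma\Delta')_j$ with $|\epsilon_j|\le1/(4\kappa^2)$. This gives
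$$\langle\mathbb E\psi^0,\Delta'\rangle\ge\frac{\|\Delta'\|^2}{2\kappa},\qquad\|\mathbb E\psi^0\|\le2\kappa\|\Delta'\|.$$
Using $2\kappa xy\le x^2/(4\kappa)+4\kappa^3y^2$, we conclude that
$$\langle\mathbb E\psi,\Delta\rangle\ge\frac{\|\Delta'\|^2}{2\kappa}-2\kappa\|\Delta'\|\|\zeta\|+5\kappa^3\|\zeta\|^2\ge\frac{\|\Delta'\|^2+\|\zeta\|^2}{4\kappa}\ge\frac{\|\Delta\|^2}{8\kappa}.$$

**Pairwise MRFs.** The entries of $\psi$ are bounded by $4+\gamma$. We prove (2) with
$$\mu=\frac{L'(12\gamma)\,\sigma^6}{512(1+\gamma)}\le\frac14.$$
Let $\zeta=\theta-\Pi_\gamma\theta$. Since $\|\theta^*\|\le\gamma$,
$$\langle\zeta,\Delta\rangle\ge\|\zeta\|^2\ge\tfrac14\|\Delta\|^2\,\mathbf 1\{\|\Delta\|>4\gamma\}. \tag{12}$$
Put $z^*=\langle\theta^*,Z\rangle$ and $f=\langle\Delta,Z\rangle$. Then $|z^*|\le4\gamma$. With $z=z^*+f$, we always have
$$\langle\psi^0,\Delta\rangle=-\frac{z-z^*}{1+e^z}\ge-1-4\gamma.$$
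Together with (12), this proves (2) with defect $(1+2\gamma)^2$.

Now suppose no change involving $i$ occurs between $X$ and $X'$. Given $X_{-i}$ and $X'_{-i}$, let $\pi(x,x')$ be the density of $(X_i,X_i')$ with respect to $\nu_i\otimes\nu_i$. It satisfies $\pi(x,x')=e^{z^*}\pi(x',x)$. Therefore
$$\frac{\pi(x,x')}{1+e^{z^*}}=\frac{\pi(x,x')\pi(x',x)}{\pi(x,x')+\pi(x',x)}$$
is symmetric in $(x,x')$, while $Z$ is antisymmetric. It follows that $\mathbb E\psi^0(\theta^*)=0$, and so
$$\langle\mathbb E\psi^0(\theta),\Delta\rangle=\mathbb E\big[(L(z^*+f)-L(z^*))f\big]\ge L'(12\gamma)\,\mathbb E\min\{f^2,64\gamma^2\}. \tag{13}$$

If $\|\Delta\|>4\gamma$, then (12) and (13) give (2) with no defect. Otherwise, condition on $X'$ and $X_i$. The conditional law of $X_{-i}$ lies in $\mathcal P(m,\gamma,\sigma)$. The function $f$ is affine in $X_{-i}$, with coefficients $a_j=\Delta_j^\top(X_i-X_i')$.

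Put $\varrho^2=\sum_j\|a_j\|^2$. Then $\varrho^2\le4\|\Delta\|^2\le64\gamma^2$. Since $X_i$ and $X_i'$ are independent and $\operatorname{Cov}(X_i)\succeq\sigma^2I$, we have $\mathbb E\varrho^2\ge\sigma^2\|\Delta\|^2$. Lemma 1 now bounds (13) below by $\mu\|\Delta\|^2$.

**Higher-order MRFs.** The entries of $\psi$ are bounded by $3$. Put $z^*=\langle\theta^*,Z\rangle$ and $f=\langle\Delta,Z\rangle$. Since $\mathbb E[X_i\mid X_{-i}]=\tanh z^*$ and $|z^*|\le\gamma$,
$$D:=\langle\mathbb E\psi^0,\Delta\rangle=\mathbb E\big[(\tanh(z^*+f)-\tanh z^*)f\big]\ge\frac{\mathbb E\min\{f^2,4\gamma^2\}}{\cosh^2(3\gamma)}.$$
For $0\le k<r$, let $M_k=\max_{|S|=k}|\Delta_S|\le2\gamma$ and $N_k=\sum_{|S|=k}|\Delta_S|$. An empty maximum is zero.

*Step 1: the largest error of each order.* Fix $S$ of size $k$ and condition on the variables outside $S$. The uniform average of $Z_Sf$ over the assignments to $X_S$ equals $\sum_{S'\supseteq S}\Delta_{S'}Z_{S'\setminus S}$. Some assignment therefore has $|f|\ge|\Delta_S|-\sum_{l>k}N_l$. Each assignment has conditional probability at least $(1+e^{2\gamma})^{-r}$. With $c_0=\cosh(3\gamma)(1+e^{2\gamma})^{r/2}$, we get
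$$M_k\le c_0\sqrt D+\sum_{k<l<r}N_l. \tag{14}$$

*Step 2: the sets $\mathcal T_k$.* If $\mathcal T_k$ is nonempty, one of the $s+1$ largest entries of order $k$ has true value zero. Thus $|\theta_S|\le M_k$ and $|\theta^*_S|\le2M_k$ for every $S\in\mathcal T_k$. Since $\theta^*$ has at most $s$ nonzero entries,
$$N_k\le q_k+3sM_k,\qquad\sum_{S\in\mathcal T_k}\operatorname{sign}(\theta_S)\Delta_S\ge q_k-2sM_k. \tag{15}$$
Put $\bar q_k=\min\{q_k,1\}$ and $Q_k=\bar q_kq_k\ge\bar q_k^2$ for $k<r$, and put $Q_r=D$. Then
$$M_k\le c_0\sqrt D+\sum_{k<l<r}(2\gamma\bar q_l+3sM_l).$$
Indeed, this follows from $M_k\le2\gamma$ if some $q_l$ in the sum exceeds one, and from (14) and (15) otherwise. Downward induction on $k$ gives
$$M_k\le(1+3s)^{r-1-k}\Big(c_0\sqrt D+2\gamma\sum_{k<l<r}\bar q_l\Big).$$
By Cauchy–Schwarz,
$$M_k^2\le c_1\sum_{l=k+1}^rQ_l,\qquad c_1=(1+3s)^{2r}(c_0^2+4\gamma^2r). \tag{16}$$

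*Step 3: curvature.* Choose $\beta=1/(16s^2c_1)$. We have $\bar q_k(q_k-2sM_k)\ge Q_k/2-2s^2M_k^2$ and $\sum_{k<l}\beta^{r-k}\le2\beta\cdot\beta^{r-l}$. Hence (15) and (16) give
$$\langle\mathbb E\psi,\Delta\rangle\ge\sum_{l=0}^r\beta^{r-l}Q_l\Big(\frac12-4s^2c_1\beta\Big)\ge\frac{\beta^r}4\sum_{l=0}^rQ_l.$$
Considering $q_k\le1$ and $q_k>1$ separately shows that $M_kq_k\le M_k^2+2\gamma Q_k$. Therefore
$$\|\Delta\|^2\le\sum_{k<r}M_kN_k\le\big((3s+1)rc_1+2\gamma\big)\sum_{l=0}^rQ_l.$$
The last two displays prove (2) with no defect. ∎

### A.5 Proof of Theorem 3

At each node, $p_i\varepsilon=1/d$ and $R\lesssim\log(dT)$. For $\mathcal G$ and $\mathcal H$, the local bound follows directly from Theorem 1 and Proposition 1.

For $\mathcal P$, if $T$ is odd, append an independent copy of $X_T$ for the analysis. The targets $\theta^{*(i)}_{2n-1}$ have at most $K_i$ changes, and the defects sum to at most $(1+2\gamma)^2K_i$. Theorem 1 thus bounds the error at odd times. The squared error at time $2n$ is at most twice that at time $2n-1$, plus $2\|\theta^{*(i)}_{2n}-\theta^{*(i)}_{2n-1}\|^2$. These extra terms sum to at most $8\gamma^2K_i$.

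By convexity, the total error is at most the sum of the local errors, and $\sum_iK_i\lesssim K$. The cost follows from Theorem 2, since $\sum_ip_i\lesssim p$. ∎

### A.6 Proof of Theorem 4

Put $\Lambda=\log(d^2T/K)$, so that $\Lambda\ge\log d$.

*Upper bound.* In each class $\|\theta_t^*\|^2\lesssim\min\{K,d\}$. The zero estimator therefore has error $O(\min\{KT,dT\})$.

For the remaining term, restart the estimator of Theorem 3 every $T'=\min\{T,\lceil pT/K\rceil\}$ steps. There are at most $K/p$ restarts, and each adds at most $p$ to the count (1). The total error is thus $O(K\log(dT'))$. Since $p\le d^{O(1)}$ and $\log d\le\Lambda$, we have $\log(dT')\lesssim\Lambda$.

*Lower bound.* Let $n=\min\{T,\lceil\Lambda\rceil\}$, and form $J=\lfloor T/n\rfloor\ge T/(2n)$ disjoint blocks of $n$ consecutive times. A *slot* consists of a block and a pair of nodes. There are $N=J\binom d2$ slots. Put
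$$k=\min\{\lfloor K/2\rfloor,\ \lfloor Jd/10\rfloor\}\ge1.$$

Let $\mathcal F$ be the family of sets of $k$ slots whose pairs form a matching within each block. Choosing a slot excludes at most $2(d-1)$ slots, and $2(d-1)k\le N/2$. Hence $|\mathcal F|\ge(N/2)^k/k!\ge(N/(2k))^k$.

For $S\in\mathcal F$, set the parameter of each chosen pair to $\alpha=1/8$ during its block, and set all other parameters to zero. For $\mathcal P$, take every $\nu_{t;i}$ uniform on $\{-1,1\}$. The resulting sequence lies in the class and has at most $2k\le K$ changes.

Each sample is a product over matched pairs and single nodes. One pair contributes at most $\alpha^2$ to the Kullback–Leibler divergence from the model with zero parameters. Indeed, the contribution is $\alpha\tanh\alpha-\log\cosh\alpha$ in the binary case, and $\frac{\alpha^2}{1-\alpha^2}+\frac12\log(1-\alpha^2)$ in the Gaussian case. For $S$ uniform on $\mathcal F$, the mutual information between $S$ and the data therefore satisfies
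$$\mathcal I\le kn\alpha^2\le k\Lambda/32.$$

Given any estimator, let $\widehat S$ be the set of slots on which its block average exceeds $\alpha/2$. Each slot of $S\triangle\widehat S$ contributes at least $n\alpha^2/4$ to the squared error.

For a fixed $\widehat S$, at most $\sum_{j\le k/2}\binom Nj\le(2eN/k)^{k/2}$ sets $S$ satisfy $|S\triangle\widehat S|\le k/2$. They form a fraction at most $\pi_0=(8ek/N)^{k/2}$ of $\mathcal F$. Since $N/k\ge e^\Lambda/(4n)$ and $n\le\Lambda+1$, for $d_0$ large enough we have
$$\log(1/\pi_0)\ge\frac k2\big(\Lambda-\log(32en)\big)\ge\frac{k\Lambda}4.$$

We use the following form of Fano's inequality [5]. If each output is close to at most a fraction $\pi_0$ of equally likely hypotheses, then the probability of being close is at most $(\mathcal I+\log2)/\log(1/\pi_0)$. Here this probability is at most $1/8+4\log(2)/\Lambda\le1/2$. The expected squared error is therefore at least
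$$\frac12\cdot\frac k2\cdot\frac{n\alpha^2}4\ \gtrsim\ \min\{Kn,dT\}\ \ge\ \min\{K\Lambda,KT,dT\}.\qquad∎$$

### A.7 Proofs of the corollaries

*Corollary 1.* Each support error contributes at least $\alpha^2/4$ to the squared error. For the remark on optimality, turn a graph estimate into a parameter estimate by giving each reported edge the value $1/8$, and apply the lower bound in A.6.

*Corollary 2.* Let $\widetilde K$ be the number of changes of $\widetilde\theta$. Comparing its objective value with that of $\theta^*$ gives
$$\sum_t\|\widetilde\theta_t-\widehat\theta_t\|^2+\widetilde K\log(dT)\le\sum_t\|\theta^*_t-\widehat\theta_t\|^2+K\log(dT).$$
Take expectations, and apply Theorem 3 and the triangle inequality.

*Corollary 3.* A depth-first traversal crosses each edge of its spanning tree at most twice. The number of differences satisfies the triangle inequality. Listing the vertices in order of first visit therefore produces at most $2K$ changes, and Theorem 3 applies.

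*Corollary 4.* Apply the second part of Theorem 1 at each node, with $h=B/\lceil(T/\log(dT))^{1/3}\rceil$. Summing over nodes bounds the total error by
$$O\Big(\frac{k\log(dT)}h+h^2kT+1\Big)=O\big(kT^{1/3}\log^{2/3}(dT)\big).\qquad∎$$
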